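# The Second-Order Sample Cost of Choosing Between Two Actions with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling methods for influence diagrams choose an action by drawing random weights whose means are the action values. For accuracy $\epsilon$, the variance-adaptive bound of Ortiz and Kaelbling contains a term of order $\epsilon^{-4/3}$. Later bounds have $\epsilon^{-1}$ in its place, but do not have the best leading constant. We ask whether a method can have both. For two actions, weights in $[0,1]$, a fixed error probability, and methods that see only the weights, the answer is no. Let $\Sigma$ be the unknown sum of the two standard deviations, and let $\kappa$ be the optimal worst-case constant for sequentially testing a Brownian drift. We give a method whose expected number of samples is at most $\kappa\Sigma^2/\epsilon^2+O(\Sigma^{2/3}\epsilon^{-4/3}+\epsilon^{-1})$. In the worst case, no sequential method improves the constant of the first term or, keeping that constant, the order of the other two. The result extends to more actions when the best two are separated from the rest.

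## Introduction

Solving an influence diagram with one decision means choosing an action for each observation. When the values of the actions are too expensive to compute, we can simulate the model. Each simulation of an action returns a bounded *weight* whose mean is the value of that action. The number of simulations needed for a good choice depends on the variances of the weights, which are seldom known in advance.

Ortiz & Kaelbling (2000) handle this by estimating the variances in a first stage. Their bound for an action with variance $\sigma^2$ has one term of order $\sigma^2/\epsilon^2$ and another of order $\epsilon^{-4/3}$. The second term looks like a defect of the analysis, because empirical Bernstein methods replace it by $\epsilon^{-1}$. However, all these bounds lose at least a constant factor in the first term, and that loss can hide other costs. In this paper we ask what the remainder must be when the first term is the best possible.

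We answer the question for two actions and a fixed error probability. With $\Sigma=\sigma_1+\sigma_2$, we give a method that is correct for all distributions on $[0,1]$ and uses at most

$$\kappa\,\frac{\Sigma^2}{\epsilon^2}+O\!\left(\frac{\Sigma^{2/3}}{\epsilon^{4/3}}+\frac1\epsilon\right)$$

samples on average (Theorem 1). We then prove a lower bound for each term (Theorems 2 and 3). The lower bounds hold for every method that sees only the weights, whatever its estimators and number of stages. Thus the exponent $4/3$ belongs to the selection problem itself. We also find the whole trade-off: if the first term may grow by a factor $1+\eta$, with $0\le\eta\le1$, the smallest remainder has order $\min(\epsilon^{-4/3},\eta^{-1/2}\epsilon^{-1})$.

The intuition is as follows. An action that appears constant may have a different weight with a small probability $p$. Excluding this takes about $1/p$ samples. If we do not exclude it, the comparison may be off center by about $p/\epsilon$ in units of the accuracy. We show that an optimal test cannot absorb this shift without a relative loss of order $(p/\epsilon)^2$. The two costs, $1/p$ and $(p/\epsilon)^2\Sigma^2/\epsilon^2$, balance at $\Sigma^{2/3}\epsilon^{-4/3}$.

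## Notation

We fix an error probability $\delta\in(0,1/2)$. The accuracy $\epsilon\in(0,1/4]$ corresponds to $2\epsilon$ in Ortiz & Kaelbling (2000). The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and may change from line to line. We write $x^+=\max(x,0)$ and $\|Q\|_2=(EQ^2)^{1/2}$.

## Definitions

**Sampling model** We fix an observation and scale the weights to $[0,1]$. An *instance* is a pair of distributions on $[0,1]$, with means $\mu_1,\mu_2$ and standard deviations $\sigma_1,\sigma_2$. A *method* repeatedly chooses an action and receives an independent weight for it. It may randomize, and it has no other information about the instance. After $N$ samples it returns an action. Every finitely supported instance comes from an influence diagram with one chance node that depends on the action and equals the utility.

**Valid methods** A method is *valid* if it returns the better action with probability at least $1-\delta$ on every instance with $|\mu_1-\mu_2|\ge\epsilon$.

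**Cost** For $g\in\{0,1\}$, let $\mathcal I_g$ be the set of instances with $|\mu_1-\mu_2|\ge g\epsilon$. We bound $EN$ on $\mathcal I_g$ in terms of the standard deviations. The case $g=0$ covers all instances and is the one described in the introduction. The case $g=1$ counts the cost only when one of the two choices is unacceptable.

**Brownian tests** Under $P_\theta$, let $X_t=W_t+\theta t$, where $W$ is a standard Brownian motion. A *test* consists of a stopping time $\tau$ and a decision $D\in\{-1,1\}$, and may use independent randomness. It is *valid* if, for $\theta=\pm1$, it stops with $D=\theta$ with probability at least $1-\delta$.

## Optimal Tests for a Drift: Results

The valid tests that minimize $\sup_{|\theta|\ge g}E_\theta\tau$ are classical. For $g=1$ the solution is Wald's test (Wald & Wolfowitz, 1948). For $g=0$ the problem is that of Kiefer & Weiss (1957), solved for Brownian motion by Lai (1973). We derive the properties that we need. The important one is part (b) below: a nearly optimal test must stop near the optimal boundary.

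**Lemma 1** *For each $g\in\{0,1\}$ there is a nonincreasing, $\frac12$-Lipschitz function $b:[0,\infty)\to(0,\infty)$ with the following properties. Let $\zeta=\inf\{t:|X_t|\ge b(t)\}$ and $\kappa_g=E_g\zeta$.*

*(a) We have $P_\theta(X_\zeta<0)\le\delta$ for $\theta\ge1$, and $E_\theta\zeta\le\kappa_g$ for $\theta\ge g$. For all $\theta$, $E_\theta[\zeta+b(\zeta+1)^{-2}]\le C$.*

*(b) Every valid test with $E_g\tau<\infty$ satisfies*

$$E_g\tau\ \ge\ \kappa_g+c\,E_g\min\{1,(|X_\tau|-b(\tau))^2\}.$$

**Proof.** A centered Gaussian measure gives a symmetric convex set at least as much mass as any translate of it (Anderson, 1955). Hence $P_\theta(\zeta>t)\le P_0(\zeta>t)$. By symmetry and a change of measure,

$$P_\theta(X_\zeta<0)=\tfrac12E_0\exp(-\theta b(\zeta)-\theta^2\zeta/2),\tag{1}$$

which decreases in $\theta\ge0$. So we need to check the error only at $\theta=1$, and the last bound of (a) only at $\theta=0$.

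*The case $g=1$.* Take the constant boundary $b=\frac12\ln\frac{1-\delta}{\delta}$. The error at $\theta=1$ is $\delta$, and $E_\theta\zeta=b\tanh(b\theta)/\theta$, with $E_0\zeta=b^2$. This gives (a), with $\kappa_1=(1-2\delta)b$.

For (b), let $\psi(y)=e^{-y}-1+y\ge c\min(1,y^2)$. A change of measure and the identity $E_1X_\tau=E_1\tau$ give

$$E_1\psi(2X_\tau-2bD)=e^{2b}P_{-1}(D=1)+e^{-2b}P_{-1}(D=-1)-1+2E_1\tau-2bE_1D.$$

By validity, the first two terms add up to at most $1$, and $E_1D\ge1-2\delta$. Since $|X_\tau-bD|\ge\big||X_\tau|-b\big|$, part (b) follows.

*The case $g=0$: the boundary.* For a Brownian motion $B$ and $x\ge0$, put

$$L^x_s=\max_{s'\le s}(-x-B_{s'})^+,\qquad U^x_s=x+B_s+L^x_s.$$

Thus $U^x$ is reflected Brownian motion, and $|X|$ has the form $U^0$ under $P_0$. For real $t$, define

$$G(x,t)=e^{-x-t/2},\qquad F(x,t)=\inf_\tau E[\tau+G(U^x_\tau,t+\tau)],\qquad u=G-F\ge0.$$

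The function $F$ is continuous, since $G$ is Lipschitz when $t$ is bounded below. By the theory of optimal stopping (Peskir & Shiryaev, 2006), $s+F(U^x_s,t+s)$ is a submartingale, and it is a martingale until $u$ first vanishes. Where $u>0$ and $x>0$, therefore, $F$ is smooth and $F_t+F_{xx}/2=-1$.

Since $G_t+G_{xx}/2=0$, Itô's formula gives

$$u(x,t)=\sup_\tau E\Big[\int_0^\tau e^{-(t+s)/2}\,dL^x_s-\tau\Big].\tag{2}$$

So $u$ is nonincreasing in both arguments, and $\{u>0\}=\{x<b^*(t)\}$ for a nonincreasing function $b^*$. For $0<x<b^*(t)$ we have $u_{xx}=2-2u_t\ge2$. Expanding around points just below $b^*(t)$, where $u\ge0$ and $u_x\le0$, yields

$$u(x,t)\ge\big((b^*(t)-x)^+\big)^2.\tag{3}$$

In particular $b^*(t)^2\le G(0,t)=e^{-t/2}$. For $t\ge0$, take the constant time $\tau=e^{-t}/16$ in (2) and use $EL^x_\tau\ge\sqrt{2\tau/\pi}-x$. This shows that $b^*(t)\ge e^{-t/2}/16$.

For $y\ge0$ we have $U^{x+y}\le U^x+y$ and $G(x+y,t)=G(x,t+2y)$. Hence $F(x,t+2y)\le F(x+y,t)$, and so $u(x,t+2y)\ge u(x+y,t)$. It follows that $b^*(t+2y)\ge b^*(t)-y$, which is the Lipschitz bound.

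*The case $g=0$: the error.* Let $b(t)=b^*(t_0+t)$, and let $\alpha(t_0)$ be the value of (1) at $\theta=1$. Brownian motion crosses a Lipschitz boundary as soon as it touches it, so $\alpha$ is continuous. It tends to $1/2$ as $t_0\to\infty$. For $t_0<0$ we have $2\alpha e^{-t_0/2}\le F(0,t_0)\le|t_0|+1$, so it tends to $0$ as $t_0\to-\infty$.

Choose $t_0$ with $\alpha(t_0)=\delta$. Then $F(0,t_0)=\kappa_0+2\delta e^{-t_0/2}$. Since $b(t)\to0$, the tail of $\zeta$ decays faster than any exponential. Also $b(t+1)^{-2}\le Ce^t$. This proves (a).

*The case $g=0$: part (b).* For a valid test,

$$2\delta\ge P_1(D=-1)+P_{-1}(D=1)\ge E_0e^{-|X_\tau|-\tau/2}.$$

Let $A$ be the increasing part of the submartingale $t+F(|X_t|,t_0+t)$. Then

$$E_0\tau-\kappa_0\ \ge\ E_0[\tau+G(|X_\tau|,t_0+\tau)]-F(0,t_0)\ =\ E_0u(|X_\tau|,t_0+\tau)+E_0A_\tau .$$

Put $y_t=|X_t|-b(t)$. By (3), the first term on the right is at least $E_0[y_\tau^2;\,y_\tau<0]$. While $y_t>0$ we have $F=G$, so $dA_t=dt$. Apply Itô's formula to $\phi(y)=(y^+)^2/(1+(y^+)^2)$, whose first two derivatives are bounded and vanish for $y<0$. We obtain

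$$E_0\phi(y_\tau)\le CE_0\int_0^\tau\mathbf 1\{y_t>0\}\,dt\le CE_0A_\tau.$$

The two estimates together give (b). ∎

## Comparison-based Method

We fix $g$ and its boundary $b$. The method imitates the Brownian test with a random walk. We first analyze the walk and then build its steps from the weights.

### Boundary Walk

An action with a small variance is sampled rarely, so each of its weights can move the walk a long way. Algorithm 1 prevents such steps from crossing the boundary. Within distance $j$ of the boundary it makes a *coin move*, which has mean zero and uses no samples. These moves cost only $O(j^2)$.

---
**Algorithm 1** Boundary Walk, with steps $\xi$, tick $\Delta$ and width $j$

Set $z\leftarrow0$ and $t\leftarrow0$. Repeatedly apply the first rule that fits, where $d=b(t)-|z|$.

1. If $b(t)<2j$ or $t>j^{-2}$, *time out* and return action 1.
2. If $d<j$, make a coin move. With probability $d/(2j)$, move $z$ toward $0$ by $2j-d$. Otherwise move $z$ away from $0$ by $d$ and stop, returning action 1 if $z>0$ and action 2 if $z<0$.
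3. Draw a new step $\xi$, and set $z\leftarrow z+\xi$ and $t\leftarrow t+\Delta$.
---

**Lemma 2** *There is $j_0>0$, depending only on $\delta$, for which the following holds. Suppose the steps are independent and identically distributed, with mean $\theta\Delta$, variance $v\Delta$, and fourth central moment at most $w^2\Delta$. Suppose that $|\xi|+\Delta/2\le j\le j_0$ and $|v-1|\le1/2$. Put $\gamma=|v-1|+w+j^2$.*

*If $|\theta|\ge g$, the expected final value of $t$ is at most $\kappa_g+C\gamma$. If $|\theta|\ge1$, then with probability at least $1-\delta-C\gamma$ the walk ends on the boundary that has the sign of $\theta$.*

**Proof.** By symmetry, let $\theta\ge0$. Let $(z_n,t_n)$ be the state after $n$ moves of either kind, and let $M$ be the last index. We always have $|z_n|\le b(t_n)$. Each coin move ends the walk with probability at least $1/2$. The sequence $z_n-\theta t_n$ is a martingale.

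*Large drifts.* We have $\theta Et_M=Ez_M\le b(0)$ and $E(z_M-\theta t_M)^2\le\frac32Et_M+Cj^2$. For small $j_0$, a wrong ending or a time-out requires $t_M>1$ or $z_M-\theta t_M\le-b(1)$. Its probability is therefore at most $C/\theta+Cj^2$. Both claims follow when $\theta$ exceeds a constant $\theta_0$. From now on $\theta\le\theta_0$.

*Starting near a boundary.* Consider either the walk or the process $X$ stopped at $\zeta$. Suppose that at time $t$ it is at distance $d$ from a specified one of the two boundaries. We claim:

(i) its expected remaining time is at most $Cd$;

(ii) it fails to end on that boundary with probability at most $Cd/b(t)$, provided, for the walk, that $b(t)\ge4j$ and $t\le j^{-2}-1$.

Let $\lambda=6(\theta_0+1)$ and $f(d)=e^{2\lambda b(0)}(1-e^{-\lambda d})$, and take $j_0\le1/\lambda$. On $[0,2b(0)]$ we have $cd\le f(d)\le Cd$. A step changes the distance by an amount $y$ with $|y|\le j$, $Ey\le\theta_0\Delta$ and $Ey^2\ge\Delta/2$. Since $e^{-x}\ge1-x+x^2/3$ for $|x|\le1$, we get $Ee^{-\lambda y}\ge1+\lambda\Delta$. So the step lowers $f$ by at least $\Delta$ on average. By concavity, a coin move does not raise $f$ on average.

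Thus $f(\text{distance})$ plus the elapsed time is a nonnegative supermartingale. Itô's formula gives the same for $X$. This proves (i). If the process ends on the other boundary or times out, the Lipschitz bound on $b$ shows that the final value of the supermartingale is at least $c\,b(t)$. This proves (ii).

*Coupling.* A centered variable $Y$ has the law of $W_T$ for a stopping time $T$ with $ET=EY^2$ and $ET^2\le4EY^4$ (Billingsley, 1995, Theorem 37.6). Applying this move by move gives stopping times $\tau_n$ with $z_n-\theta t_n=W_{\tau_n}$. During a move, $W$ stays within $2j$ of its starting point, since it is the conditional expectation of its end point. So the duration of a move, or of what remains of it after a stopping time, has conditional second moment at most $Cj^4$.

Let $X_t=W_t+\theta t$. Let $\nu$ be the first index with $\tau_\nu\ge\zeta$, or $M$ if there is none. Put

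$$Q=|\tau_\nu-t_\nu|+(\tau_\nu-\zeta)^+,$$

so that $t_\nu\le\zeta+Q$. Because (i) holds from every state, $Et_M^2\le C$. The difference $\tau_\nu-t_\nu$ is the sum of three parts: a martingale with second moment at most $4w^2Et_M$, the term $(v-1)t_\nu$, and the total duration of the coin moves. The number of coin moves has a geometric tail. Hence $\|Q\|_2\le C\gamma$.

Call an outcome *exceptional* if $Q>1$, or $b(\zeta+1)<4j$, or $\zeta>j^{-2}-2$. By Markov's inequality and Lemma 1(a), this has probability at most $C\gamma$. In all other outcomes $t_\nu\le\zeta+1$, the walk has not timed out at index $\nu$, and the proviso of (ii) holds there.

*Comparing the endings.* Suppose $\tau_M<\zeta$ and the walk ends on a boundary. Then $X$ is within $CQ$ of the same boundary at time $\tau_M$, and we apply (ii) to $X$.

Suppose instead $\zeta\le\tau_M$, and let $\iota$ be the sign of $X_\zeta$. At index $\nu$, the distance of the walk from the boundary reached by $X$ is

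$$d=b(t_\nu)-b(\zeta)+\iota\theta(\zeta-t_\nu)-\iota(W_{\tau_\nu}-W_\zeta)\ge0.$$

Given the history $\mathcal F_\zeta$ up to time $\zeta$, the last term has mean zero. So $E[d\mid\mathcal F_\zeta]\le CE[Q\mid\mathcal F_\zeta]$, and we apply (i) and (ii) to the walk.

Altogether, the two endings differ with probability at most $C\gamma+CE[Q/b(\zeta+1)]$. By the Cauchy–Schwarz inequality, this is at most $C\gamma$. Also $Et_M\le Et_\nu+CEQ\le E\zeta+C\gamma$. Lemma 1(a) completes the proof. ∎

### Complete Method

A *pilot of size $m$* draws $2m$ weights from each action $i$. Let $\hat\mu_i$ be their average. Following Ortiz & Kaelbling (2000), split them into $m$ pairs $(\omega,\omega')$ and let $\hat\sigma_i^2$ be the average of $(\omega-\omega')^2/2$. The pilot reports $\hat\mu_i$, $s_i=(\hat\sigma_i^2+1/m)^{1/2}$ and $S=s_1+s_2$.

Algorithm 2 samples the actions in proportion to $s_i$. It occasionally uses a more cautious test, which compensates for the extra error in Lemma 2. The constant $K$ is fixed in Theorem 1.

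---
**Algorithm 2** Comparison-based Method

1. Run a pilot of size $\lceil1/\epsilon\rceil$ and call its sum $S_0$. Let $m=\lceil S_0^{2/3}\epsilon^{-4/3}\rceil$.
2. Run a new pilot of size $m$. Let $r=\dfrac1{S\sqrt m}+\dfrac{\epsilon^2m}{S^2}$ and $q=\min(1,Kr)$.
3. With probability $q$, draw $\lceil KS^2/\epsilon^2\rceil$ new weights from each action and return the action with the larger average.
4. Otherwise run Algorithm 1 with $\Delta=\epsilon^2/S^2$ and $j=2\sqrt r$. To make a step, choose action $i$ with probability $s_i/S$, draw its weight $\omega$, and set
$$\xi=\frac{\epsilon}{S^2}\,Y,\qquad Y=\hat\mu_1-\hat\mu_2+(-1)^{i+1}\frac{S}{s_i}(\omega-\hat\mu_i).$$
---

**Theorem 1** *For a sufficiently large $K$ depending only on $\delta$, Algorithm 2 is valid. In fact its error probability is at most $\delta-c\epsilon$ whenever $|\mu_1-\mu_2|\ge\epsilon$. On every instance in $\mathcal I_g$,*

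$$EN\le\kappa_g\frac{\Sigma^2}{\epsilon^2}+C\left(\frac{\Sigma^{2/3}}{\epsilon^{4/3}}+\frac1\epsilon\right).\tag{4}$$

**Proof.** We condition on the first pilot until the last paragraph. Since $S_0\ge\sqrt\epsilon$, we have $m\ge1/\epsilon$.

*Accuracy of the pilot.* Put $\rho=m^{-1/2}$, $e_i=\mu_i-\hat\mu_i$, and

$$\Xi=1+\frac1\rho\sum_i\big(|s_i-\sigma_i|+|e_i|\big).$$

The bounds of Hoeffding (1963) show that each of $|e_i|$ and $|\hat\sigma_i-\sigma_i|$ exceeds $x\rho$ with probability at most $2e^{-x^2}$. For the second we use the relative-entropy form, together with $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$. So each moment of $\Xi$ is bounded by an absolute constant. With $S^*=\Sigma+\rho$, the inequality $s_i\ge\rho$ gives

$$\sigma_i\le\Xi s_i,\qquad |e_i|\le\Xi s_i,\qquad S\le\Sigma+\Xi\rho,\qquad \frac{S^*}{2\Xi}\le S\le\Xi S^*.\tag{5}$$

*The steps.* Condition on the second pilot as well. The walk is run only if $r<1/K$, so $j\le j_0$ for large $K$. Since $|Y|\le\frac32S/\rho$, we have $|\xi|\le\frac32\sqrt r$. Also $\Delta\le r$, so $|\xi|+\Delta/2\le j$. The mean of $\xi$ is $\theta\Delta$ with $\theta=(\mu_1-\mu_2)/\epsilon$.

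The variance of $Y$ lies between $S\sum_i\sigma_i^2/s_i$ and $S\sum_i(\sigma_i^2+e_i^2)/s_i$. Hence

$$|v-1|\le\frac1S\sum_i\frac{|\sigma_i^2-s_i^2|+e_i^2}{s_i}\le2\Xi^2r.$$

Using $(\omega-\hat\mu_i)^4\le(\omega-\hat\mu_i)^2$, we also get

$$\frac{E(\xi-E\xi)^4}{\Delta}\le\frac{16\epsilon^2}{S^3}\sum_i\frac{\sigma_i^2+e_i^2}{s_i^3}\le C\Xi^2\cdot\frac\rho S\cdot\frac{\epsilon^2m}{S^2}\le C\Xi^2r^2.$$

If $|v-1|\le1/2$, Lemma 2 applies with $\gamma\le C\Xi^2r$. Otherwise $\Xi^2r>1/4$, and we use the trivial bounds $1$ for the error and $j^{-2}+1$ for the final time. In both cases the walk has error at most $\delta+C\Xi^4r$ when $|\theta|\ge1$, and expected final time at most $\kappa_g+C\Xi^4r$ when $|\theta|\ge g$. These constants do not depend on $K$.

*Validity.* Let $|\theta|\ge1$. By Chebyshev's inequality, step 3 errs with probability at most $\Sigma^2/(KS^2)\le\Xi^2/K$. Define $r^*$ and $q^*$ like $r$ and $q$, with $S^*$ in place of $S$. By (5), $q^*/\Xi^2\le q\le4\Xi^2q^*$. Since $(1-q)r\le q/K$, the error averaged over the second pilot is at most

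$$E\big[(1-q)\delta+C\Xi^4q/K\big]\le\delta-q^*\big(\delta E\Xi^{-2}-CE\Xi^6/K\big).$$

We have $E\Xi^{-2}\ge1/E\Xi^2$, so for large $K$ this is at most $\delta-cq^*$. Finally $q^*\ge\epsilon/4$, because $S^*\le2$ and $m\ge1/\epsilon$.

*Cost.* Given the second pilot, steps 2 to 4 use on average at most

$$4m+2+(\kappa_g+C\Xi^4r)S^2/\epsilon^2$$

samples. We have $rS^2/\epsilon^2=\rho S/\epsilon^2+m$ and $\rho^2/\epsilon^2\le m$. By (5), the expectation is at most

$$\kappa_g\frac{\Sigma^2}{\epsilon^2}+C\Big(m+\frac{\Sigma}{\epsilon^2\sqrt m}\Big).$$

It remains to average over the first pilot, which costs $O(1/\epsilon)$. Applying (5) to it gives $Em\le C(\Sigma^{2/3}\epsilon^{-4/3}+\epsilon^{-1})$ and $\Sigma\,Em^{-1/2}\le C\Sigma^{2/3}\epsilon^{2/3}$. This proves (4). ∎

For two actions, the leading term of Ortiz & Kaelbling (2000) is $8\ln(4/\delta)(\sigma_1^2+\sigma_2^2)/\epsilon^2$. At $\delta=0.025$ this is at least $20\,\Sigma^2/\epsilon^2$. In comparison, $\kappa_1\approx1.74$, and Lemma 1(b) applied to Wald's test gives $\kappa_0<3.36$.

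## Lower Bounds

We turn a method into a Brownian test. Fix $a>0$. Observe $X$ until it has moved by $\pm a$, record the sign $\iota$ of the move, and repeat. Under $P_\theta$ the signs are independent, with mean $\tanh(a\theta)$ and standard deviation $1/\cosh(a\theta)$. Each takes expected time at most $a^2$. By Wald's identity, a procedure that uses $N'$ signs stops at a time $\tau$ with

$$E_\theta\tau\le a^2E_\theta N'.\tag{6}$$

We begin with the first and last terms of (4).

**Theorem 2** *(a) Fix $\sigma_1,\sigma_2\in[0,1/2)$, not both zero. For all sufficiently small $\epsilon$, there is an instance in $\mathcal I_g$ with these standard deviations on which every valid method has $EN\ge\kappa_g(\Sigma^2/\epsilon^2-1)$.*

*(b) There is an instance in $\mathcal I_g$ with $\Sigma=0$ on which every valid method has $EN\ge(1-2\delta)/(2\epsilon)$.*

**Proof.** (a) Answer each request for action $i$ with $\frac12+(-1)^{i+1}\sigma_i\cosh(ag)\,\iota$, using a new sign. Choose $a$ so that $\Sigma\cosh(ag)\tanh a=\epsilon$. For small $\epsilon$ the weights lie in $[0,1]$. The drifts $\pm1$ give $\mu_1-\mu_2=\pm\epsilon$, so the method becomes a valid test. The drift $g$ gives an instance of the required kind. By (6) and Lemma 1(b), $EN\ge\kappa_g/a^2$. Finally, $a^{-2}\ge(\sinh a)^{-2}\ge\Sigma^2/\epsilon^2-1$.

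(b) Let the two weights be the constants $\epsilon$ and $0$. Form a second instance by changing each weight of action 2 to $1$ with probability $2\epsilon$. Coupled runs on the two instances must differ with probability at least $1-2\delta$. They differ with probability at most $2\epsilon EN$. ∎

The next theorem shows that the middle term is needed at every scale at which it dominates the last.

**Theorem 3** *There are $c_0,C_0>0$, depending only on $\delta$, such that the following holds. For every valid method and every $s\in[C_0\sqrt\epsilon,\,1/2]$, some instance in $\mathcal I_g$ has $s/2\le\Sigma\le2s$ and*

$$EN\ge\kappa_g\frac{\Sigma^2}{\epsilon^2}+c_0\frac{s^{2/3}}{\epsilon^{4/3}}.$$

**Proof.** Let $H$ be a large constant, and put

$$\beta=\frac\epsilon{s^2},\quad h=H\beta^{1/3},\quad R=\frac1{\epsilon h}=\frac{s^{2/3}}{H\epsilon^{4/3}},\quad x=\frac\epsilon s,\quad a=x(1+8x^2).$$

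We choose $H$ first. We then choose $C_0$ so large that $h$, and with it $x$ and $\epsilon$, is as small as needed. The constants $c$ and $C$ below do not depend on $H$.

*Two instances.* Action 1 returns $\frac12+s\iota$, using a new sign each time. Action 2 returns $1$ with probability $p$ and $\frac12$ otherwise, independently of $X$. Let $N_i$ count the samples of action $i$, and let $\tau$ be the Brownian time used.

- Instance A has $p=0$ and drift $g$.
- Instance B has $p=2s\tanh(ah)\le4\epsilon h$ and drift $g+h$.

On $[-2,2]$, the function $\theta\mapsto s\tanh(a\theta)$ has slope at least $sa(1-4a^2)\ge\epsilon$. So both instances belong to $\mathcal I_g$. For the same reason, the method is a valid test for the process $X_t$ when $p=0$, and a valid test for the process $X_t-ht$ when $p$ is as in B.

In both instances $s/2\le\sigma_1\le s$ and

$$\sigma_2\le\sqrt p/2\le s\sqrt{\beta h}=sh^2H^{-3/2}.$$

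In particular $s/2\le\Sigma\le2s$.

*Consequences of a small cost.* Suppose that $EN\le\kappa_g\Sigma^2/\epsilon^2+R$ on both instances. We have $a^2R\le2h^2H^{-3}$ and $x^2\le h^2H^{-6}$. By (6), both satisfy

$$E\tau\le a^2EN\le\kappa_g+Ch^2H^{-3/2}.$$

Lemma 1(b) gives

$$E_A\min\{1,(|X_\tau|-b(\tau))^2\}\le Ch^2H^{-3/2},\tag{7}$$

$$E_B\min\{1,(|X_\tau-h\tau|-b(\tau))^2\}\le Ch^2H^{-3/2}.\tag{8}$$

It also gives $E_AN_1\ge\kappa_g/a^2\ge\kappa_gs^2/\epsilon^2-C$. Since $\Sigma\le s$ on A, few samples are left for action 2: $E_AN_2\le R+C\le2R$.

*An event common to both instances.* Let $t_2=10(\kappa_g+1)$. Choose a constant $t_1\in(0,1]$ with $P_g(\max_{t\le t_1}|X_t|\ge b(1)/2)\le1/10$. Let $\mathcal E$ be the event that every observed weight of action 2 equals $\frac12$ and

$$N_2\le20R,\qquad t_1\le\tau\le t_2,\qquad\big||X_\tau|-b(\tau)\big|\le ht_1/2.$$

Under A, each of $N_2>20R$ and $\tau>t_2$ has probability at most $1/10$, by Markov's inequality. For large $H$, (7) shows that the last condition also fails with probability at most $1/10$. If that condition holds and $\tau<t_1$, then $|X_\tau|\ge b(1)/2$, which has probability at most $1/10$. Hence $P_A(\mathcal E)\ge1/2$.

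On $\mathcal E$, the likelihood ratio of B to A is

$$(1-p)^{N_2}\exp\big(h(X_\tau-g\tau)-h^2\tau/2\big).$$

It is at least $c$, because $pN_2\le80$ and both $\tau$ and $X_\tau$ are bounded by constants. Therefore $P_B(\mathcal E)\ge c$.

*The contradiction.* On $\mathcal E$ we have $|X_\tau|\ge b(t_2)-h\ge h\tau$ for small $h$. So $|X_\tau-h\tau|$ differs from $|X_\tau|$ by exactly $h\tau\ge ht_1$. It thus differs from $b(\tau)$ by at least $ht_1/2$. The left side of (8) is then at least $ch^2$, which is impossible for large $H$. The theorem follows with $c_0=1/H$. ∎

## Consequences

The first consequence connects the exponent $4/3$ to the exponent $1$ of the empirical Bernstein bounds.

**Corollary 1** *For two actions and $\eta\in[0,1]$, let $R(\eta,\epsilon)$ be the infimum of the numbers $R$ for which some valid method has $EN\le(1+\eta)\kappa_g\Sigma^2/\epsilon^2+R$ throughout $\mathcal I_g$. Then, with constants depending only on $\delta$,*

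$$R(\eta,\epsilon)=\Theta\big(\min(\epsilon^{-4/3},\ \eta^{-1/2}\epsilon^{-1})\big).$$

**Proof.** For the upper bound, use (4) with either $\Sigma\le1$ or the arithmetic–geometric mean inequality, applied to

$$\Sigma^{2/3}\epsilon^{-4/3}=(\eta\Sigma^2\epsilon^{-2})^{1/3}(\eta^{-1/2}\epsilon^{-1})^{2/3}.$$

For the lower bound, let $\bar\eta=\max(\eta,\epsilon^{2/3})$ and $s=c_1\epsilon^{1/2}\bar\eta^{-3/4}\le c_1$, with $c_1$ a small constant. If $s\ge C_0\sqrt\epsilon$, Theorem 3 gives

$$R\ge(c_0c_1^{2/3}-4\kappa_gc_1^2)\,\bar\eta^{-1/2}\epsilon^{-1}.$$

Otherwise $\bar\eta\ge c$, and Theorem 2(b) suffices. ∎

The second consequence concerns $k\ge3$ actions. A method is now valid if, on every instance, it returns an action of value greater than $\max_i\mu_i-\epsilon$ with probability at least $1-\delta$. Let $\Gamma$ be the gap between the second and third largest values, and let $\Sigma$ refer to the best two actions.

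**Corollary 2** *Some valid method satisfies, whenever $\Gamma>0$, the bound (4) for $g=0$ with the added term $Ck\ln(k/\epsilon)/\Gamma^2$. For fixed $k$ and $\epsilon\to0$, the smallest worst-case value of $EN-\kappa_0\Sigma^2/\epsilon^2$ that a valid method can achieve on the instances with $\Gamma\ge\sqrt\epsilon$ is $\Theta(\epsilon^{-4/3})$.*

**Proof.** Sample all actions in rounds. Let $\alpha=c\epsilon^2$, with $c$ from Theorem 1, and let $w_n=\sqrt{\ln(4kn^2/\alpha)/(2n)}$. After round $n$, if $2w_n<\epsilon$, return the action with the largest average. Otherwise, if the second largest average exceeds the third by more than $2w_n$, run Algorithm 2 on the top two with new samples.

By Hoeffding's inequality, with probability at least $1-\alpha$ every average is always within $w_n$ of its mean. On that event the first exit returns an acceptable action, and the second exit passes on the best two actions. The total error is therefore at most $\alpha+\delta-c\epsilon\le\delta$.

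On the same event, the rounds end once $4w_n<\Gamma$, after at most $C\ln(k/\epsilon)/\Gamma^2$ of them. Off that event, the expected cost is at most $Ck\ln(k/\epsilon)/\epsilon^2$, and it is incurred with probability at most $\alpha$. This proves the upper bound.

For the lower bound, note that adding $k-2$ actions of constant weight $0$ turns a valid method for $k$ actions into one for two. Apply Theorem 3 with $s=1/2$. Its instances have both values near $1/2$, so $\Gamma\ge\sqrt\epsilon$. ∎

## Related Work

The sampling model, the paired variance estimate and the term $\epsilon^{-4/3}$ come from Ortiz & Kaelbling (2000), who give no lower bound. Bounds of the form $\sigma^2/\epsilon^2+1/\epsilon$, up to constant or logarithmic factors, appear in work on estimation (Dagum et al., 2000; Mnih, Szepesvári, & Audibert, 2008) and on selection (Lu, Tao, & Zhang, 2021). For two actions and fixed $\delta$, Theorem 1 implies a bound of that form. Corollary 1 shows that the form cannot be kept when the leading constant is optimal.

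Sharp constants are known when $\delta\to0$ on a fixed instance. Kaufmann, Cappé, & Garivier (2016) obtain the factor $(\sigma_1+\sigma_2)^2$ for two normal actions with known variances. Jourdan, Degenne, & Kaufmann (2023) treat unknown normal variances, and Agrawal, Juneja, & Glynn (2020) treat nonparametric classes. Those limits do not determine the cost at a fixed $\delta$.

The closest first-order result is that of Adusumilli (2022). It shows that the allocation of Neyman (1934), combined with a Brownian stopping rule, is asymptotically minimax for regret plus sampling cost, also in nonparametric models. Our method has the same outline. We add an exact error guarantee for all bounded distributions and a remainder of optimal order. For one bounded mean and a fixed sample size, Martinez-Taboada & Ramdas (2026) combine finite-sample validity with first-order normal efficiency.

The closest second-order result is that of Carpentier & Munos (2012). For stratified estimation with a budget of $n$ samples, they show that the minimax pseudo-regret against the best allocation has order $n^{-4/3}$, up to logarithms. This corresponds to about $n^{2/3}$ extra samples, the same scale as ours. Their loss measures the allocation for a prescribed estimator. Theorem 3 concerns a decision and allows every stopping rule and every use of the data, which is why it needs Lemma 1(b). Zhao (2023) studies the second-order efficiency of Neyman allocation in multi-stage experiments.

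The steps $Y$ in Algorithm 2 are augmented inverse-probability estimates (Robins, Rotnitzky, & Zhao, 1994). Fischer & Ramdas (2024) also modify a sequential test to avoid overshoot, by a different construction.

## Summary and Conclusion

For two actions with bounded weights and a fixed error probability, unknown distributions cost nothing in the leading term of the worst-case sample size. They do cost a term of order $\Sigma^{2/3}\epsilon^{-4/3}$, which arises when one action is noisy and the other appears constant. Further adaptivity does not remove it.

We have not optimized the lower-order constants, tracked their dependence on $\delta$, or tested the method empirically. For $g=0$ the boundary must be computed numerically. When three or more actions are close to the best, our arguments determine neither the leading term nor the remainder.

## References

Adusumilli, K. 2022. How to sample and when to stop sampling: The generalized Wald problem and minimax policies. arXiv preprint.

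Agrawal, S.; Juneja, S.; and Glynn, P. 2020. Optimal δ-correct best-arm selection for heavy-tailed distributions. In *Algorithmic Learning Theory*.

Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6:170–176.

Billingsley, P. 1995. *Probability and Measure*. Wiley, third edition.

Carpentier, A., and Munos, R. 2012. Minimax number of strata for online stratified sampling given noisy samples. In *Algorithmic Learning Theory*.

Dagum, P.; Karp, R.; Luby, M.; and Ross, S. 2000. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing* 29(5):1484–1496.

Fischer, L., and Ramdas, A. 2024. Improving the (approximate) sequential probability ratio test by avoiding overshoot. arXiv preprint.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

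Jourdan, M.; Degenne, R.; and Kaufmann, E. 2023. Dealing with unknown variances in best-arm identification. In *Algorithmic Learning Theory*.

Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17(1):1–42.

Kiefer, J., and Weiss, L. 1957. Some properties of generalized sequential probability ratio tests. *Annals of Mathematical Statistics* 28(1):57–74.

Lai, T. L. 1973. Optimal stopping and sequential tests which minimize the maximum expected sample size. *Annals of Statistics* 1(4):659–673.

Lu, P.; Tao, C.; and Zhang, X. 2021. Variance-dependent best arm identification. In *Uncertainty in Artificial Intelligence*.

Martinez-Taboada, D., and Ramdas, A. 2026. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Mnih, V.; Szepesvári, C.; and Audibert, J.-Y. 2008. Empirical Bernstein stopping. In *International Conference on Machine Learning*.

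Neyman, J. 1934. On the two different aspects of the representative method. *Journal of the Royal Statistical Society* 97(4):558–625.

Ortiz, L. E., and Kaelbling, L. P. 2000. Sampling methods for action selection in influence diagrams. In *Proceedings of the Seventeenth National Conference on Artificial Intelligence*.

Peskir, G., and Shiryaev, A. 2006. *Optimal Stopping and Free-Boundary Problems*. Birkhäuser.

Robins, J. M.; Rotnitzky, A.; and Zhao, L. P. 1994. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89(427):846–866.

Wald, A., and Wolfowitz, J. 1948. Optimum character of the sequential probability ratio test. *Annals of Mathematical Statistics* 19(3):326–339.

Zhao, J. 2023. Adaptive Neyman allocation. arXiv:2309.08808.
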